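# Exact DR-Submodular Cover with an Approximation Ratio Independent of the Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study submodular cover on the integer lattice for real-valued functions. The usual "log-factor" guarantee involves the logarithm of the ratio between the largest and the smallest positive marginal gain, which can be exponential in the input length. The usual remedy is to give up feasibility. We show that neither loss is necessary for functions built from linear forms and log-determinants by nonnegative sums and monotone concave functions. This class includes budget allocation, Gaussian information gain, and all deep submodular functions. For such a function of depth $h$ and size $q$ and a linear cost, a randomized polynomial-time algorithm finds an exactly feasible solution of cost $O(h\log q)$ times the optimum, whatever the coefficients, concave functions, and multiplicities. The ratio is optimal up to an absolute constant at every fixed depth: for $h\ge3$, it is NP-hard to achieve $(h-1-\epsilon)\ln q$.

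## 1 Introduction

A function $f:\mathbb Z_+^S\to\mathbb R_+$ on a finite ground set $S$ is *DR-submodular* if each marginal gain $f(\boldsymbol x+\chi_s)-f(\boldsymbol x)$ is nonincreasing in $\boldsymbol x$, where $\chi_s$ is the unit vector of $s$. On $\{0,1\}^S$ this is ordinary submodularity. For a monotone DR-submodular $f$ and a subadditive cost $c$, Soma and Yoshida [18] introduced the *DR-submodular cover problem*

$$\text{minimize } c(\boldsymbol x)\qquad\text{subject to } f(\boldsymbol x)\ge\alpha,\quad \boldsymbol 0\le\boldsymbol x\le r\boldsymbol 1. \tag{1}$$

Their algorithm reaches the value $(1-\delta)\alpha$ at cost $(1+3\epsilon)\rho(1+\ln\frac d\beta)$ times the optimum. Here $d$ and $\beta$ are the largest and the smallest positive marginal gains, and $\rho$ is a curvature that equals $1$ for linear costs. The term $\ln\frac d\beta$ goes back to Wolsey [21].

This term is logarithmic when $f$ takes small integer values. The applications that motivate (1) behave differently.

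**Budget Allocation:** Suppose that each unit spent on an ad source convinces a customer with probability $p$. With one source and one customer, $f(x)=1-(1-p)^x$. For $\alpha=f(r)$ we already have $\ln\frac d\beta\ge p(r-1)$, although $r$ takes only $\log r$ bits to write down.

**Sensor Placement:** In a Gaussian model, sensors with energy levels $\boldsymbol x$ yield the information $\frac12\ln\det(I+\sum_s\boldsymbol x(s)A_s)$, where $A_s\succeq0$. A single weak or nearly redundant sensor makes $\beta$ arbitrarily small.

Do such problems admit a logarithmic ratio that ignores the numbers, with the constraint met exactly? Neither the greedy algorithm nor any general value-oracle algorithm gives one (Section 3.1). We show that the formula defining $f$ provides enough structure.

### 1.1 Our Contribution

We consider *concave circuits*. They start from linear forms and log-determinants and combine them by nonnegative sums and monotone concave functions. The depth $h$ is the number of nested concave functions. The size $q$ counts the concave functions and the rows of the determinants.

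**Approximation Guarantee:** Our algorithm always returns a feasible solution of (1) whose cost is $O(\rho h\log q)$ times the optimum. For linear costs, the ratio involves no numerical parameter, and it does not involve $|S|$ or $r$. For example, budget allocation with $q$ customers and arbitrary probabilities has an $O(\log q)$-approximation. The expected running time is polynomial, also in $\log r$.

**Optimality:** For every fixed $h$, the ratio $(\max\{1,h-1\}-\epsilon)\ln q$ is NP-hard to achieve for linear costs. Hence $\Theta(h\log q)$ is the right order in both parameters.

**Technique:** Given a fractional point, we replace each concave function by its tangent below a threshold that a cheap random set will exceed. The resulting function dominates $f$ and agrees with $f$ on the final solution. We prove that it is nearly additive on random sets, so a single linear inequality decides whether rounding succeeds. The main point is a notion of near-additivity, *flatness*, whose error grows only additively with depth.

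### 1.2 Related Work

The closest earlier result concerns covering integer programs with $q$ rows and multiplicity constraints. Kolliopoulos and Young [14] replaced the coefficient-dependent greedy ratio of Dobson [11] by $O(\log q)$. This is the case $f(\boldsymbol x)=\sum_i\min\{\boldsymbol a_i\cdot\boldsymbol x,b_i\}$ and $\alpha=\sum_ib_i$ of our theorem. Ratios independent of the weights are also known for one weighted coverage constraint [15] and for several [6]; see also [4]. For a general real-valued $f$, one obtains $O(\log\frac1\delta)$ by settling for the value $(1-\delta)\alpha$; see [7].

Without determinants, our circuits compute the decomposable functions of [19] at depth one and the monotone deep submodular functions of [12] in general. Their maximization is studied in [3]. As far as we know, no exactly feasible algorithm with a ratio polylogarithmic in $|S|$ and $q$ was known even for general circuits of depth one.

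We borrow several tools. Knapsack-cover inequalities, their generation on demand, and the purchase of large coordinates come from [5, 14]. Binary splitting of coordinates is used in [13], and multiplicative weights in [17]. Our treatment of determinants resembles the reweighting argument for matrix sampling in [8].

### 1.3 Organization of This Paper

Section 2 defines concave circuits. Section 3 gives the algorithm and the two theorems, and Section 4 lists applications. Section 5 analyzes the algorithm, and Section 6 concludes. The appendices contain the matrix estimates and the hardness proof.

## 2 Preliminaries

Let $n=|S|$. For a set function $g$, write $g(e)=g(\{e\})$ and $g(e\mid Y)=g(Y+e)-g(Y)$. The latter is zero for $e\in Y$. The *normalization* of $G$ is $G-G(\emptyset)$.

**Definition 2.1.** A *concave circuit* is a sequence of units. Each unit computes a function $F:\mathbb Z_+^S\to\mathbb R_+$ of one of four types.

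- *Linear:* $F(\boldsymbol x)=\boldsymbol a\cdot\boldsymbol x$ with $\boldsymbol a\ge\boldsymbol0$.
- *Determinant:* $F(\boldsymbol x)=\ln\det(I+\sum_s\boldsymbol x(s)A_s)$ with symmetric matrices $A_s\succeq0$.
- *Sum:* $F$ is a nonnegative linear combination of earlier units.
- *Concave:* $F=\psi\circ G$, where $G$ is an earlier unit and $\psi:\mathbb R_+\to\mathbb R_+$ is concave and nondecreasing with $\psi(0)=0$.

The last unit computes $f$. The circuit has *depth* $h\ge1$ if every directed path contains at most $h$ concave units. It has *size* $q\ge2$ if the number of concave units plus the sum of the matrix orders of the determinant units is at most $q$.

We use the following standard facts. The set function $Y\mapsto\ln\det(M+\sum_{e\in Y}A_e)$ is monotone submodular for $M\succ0$ and $A_e\succeq0$. Monotone submodularity is preserved by nonnegative sums and by composition with nondecreasing concave functions. In particular, every unit is monotone and DR-submodular.

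We count exact operations on real numbers, including logarithms and biased coin flips. Each $\psi$ is given by an oracle for its values and for a supergradient at any positive point. We assume $0<\alpha\le f(r\boldsymbol1)$ and $0<c_{\min}\le c(\chi_s)\le c_{\max}$ for all $s$. As in [18], the *curvature* $\rho$ is the minimum of $\sum_s\boldsymbol x^*(s)c(\chi_s)/c(\boldsymbol x^*)$ over optimal solutions $\boldsymbol x^*$.

**Items.** Let $j=\lfloor\log_2(r+1)\rfloor$. Split each coordinate into *items* of sizes $1,2,\dots,2^{j-1}$ and, if it is positive, $r-2^j+1$. Their subset sums are exactly $0,\dots,r$. Let $E$ be the set of all items, and let $N=|E|=O(n\log 2r)$.

A set $Y\subseteq E$ defines a vector $\boldsymbol x_Y$. We write $F(Y)=F(\boldsymbol x_Y)$ and call $Y$ *feasible* if $f(Y)\ge\alpha$. An item $e$ of size $i$ in coordinate $s$ has cost $c_e=i\,c(\chi_s)$ and, in a determinant unit, matrix $A_e=iA_s$. Let $\hat c(Y)=\sum_{e\in Y}c_e$, and let $\mathrm{OPT}$ be the minimum of $\hat c$ over feasible sets. Subadditivity and the definition of $\rho$ give

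$$c(\boldsymbol x_Y)\le\hat c(Y)\quad(Y\neq\emptyset),\qquad \mathrm{OPT}\le\rho\,c(\boldsymbol x^*). \tag{2}$$

**Parallel sums.** For $A\succeq0$ and $M\succ0$, the *parallel sum* [2] is $A:M=M-M(A+M)^{-1}M$. It satisfies
$$z^\top(A:M)z=\min_{z_1+z_2=z}\left(z_1^\top Az_1+z_2^\top Mz_2\right).$$
Hence it is positive semidefinite, at most $A$, at most $M$, and monotone in both arguments. It commutes with invertible congruences, and $A:(tM)\preceq t(A:M)$ for $t\ge1$.

We need two concentration bounds.

**Lemma 2.2** (Dvoretzky–Kiefer–Wolfowitz inequality [16]). *With probability at least $1-2e^{-2\ell\eta^2}$, the empirical distribution function of $\ell$ independent copies of a real random variable is everywhere within $\eta$ of the true one.*

**Lemma 2.3** (Matrix Bernstein inequality [20]). *Let $W_e$ be independent symmetric random matrices of order $\nu$ with mean zero, $\|W_e\|\le\xi$, and $\|\sum_e\mathbf EW_e^2\|\le v$. Then $\Pr[\|\sum_eW_e\|\ge t]\le2\nu\exp\bigl(-\frac{t^2/2}{v+\xi t/3}\bigr)$.*

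## 3 Algorithm for Exact DR-Submodular Cover

We use the following parameters, whose constants are not optimized:
$$\mu=\frac1{8h},\qquad K=480\ln(40q),\qquad k=\Bigl\lceil\frac4\mu\ln(40q)\Bigr\rceil,\qquad \Gamma=640(2K+2k+1).$$
Note that $\Gamma=O(h\log q)$.

A *cut* for $y\in\mathbb R_+^E$ is a vector $\gamma\in[0,1]^E$ such that $\gamma\cdot y\le\frac12$, while $\sum_{e\in Y}\gamma_e\ge1$ for every feasible $Y$. Algorithm 1 guesses a budget $L$ and proposes points $y$ within this budget. Algorithm 2 tries either to round $y$ or to find a cut for it.

---
**Algorithm 1** Exact Cover

1. **for** $L=c_{\min},2c_{\min},4c_{\min},\dots$ **do**
2. &emsp;$c'_e\leftarrow\max\{c_e,\frac L{2N}\}$ and $w_e\leftarrow1$ for all $e\in E$.
3. &emsp;**repeat** $\lfloor11N\ln N\rfloor+1$ **times**
4. &emsp;&emsp;$y_e\leftarrow Lw_e/(c'_e\sum_{e'}w_{e'})$ for all $e$.
5. &emsp;&emsp;Call Round$(y)$ until a call does not fail.
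6. &emsp;&emsp;**If** it returns a set $R$ **then return** $\boldsymbol x_R$.
7. &emsp;&emsp;**If** it returns a vector $\gamma$ **then** $w_e\leftarrow w_e\bigl(1+\frac{\gamma_eL}{2Nc'_e}\bigr)$ for all $e$.

---
**Algorithm 2** Round$(y)$

1. $p\leftarrow32y$, $\ E_0\leftarrow\{e:p_e>1/K\}$, $\ E'\leftarrow E\setminus E_0$.
2. Draw $Z\subseteq E'$, taking each $e$ independently with probability $Kp_e$.
3. Build the surrogate $\bar F:2^{E'}\to\mathbb R_+$ of each unit $F$ in order, as described below.
4. $D\leftarrow\alpha-\bar f(\emptyset)$.
5. **If** $D>0$, let $\gamma_e=\min\{1,\bar f(e\mid\emptyset)/D\}$ on $E'$ and $\gamma_e=0$ on $E_0$, and **return** $\gamma$ if $\gamma\cdot y\le\frac12$.
6. Draw fresh independent samples $X_0,\dots,X_{2k}$, and let $R\leftarrow E_0\cup Z\cup X_0\cup\dots\cup X_{2k}$.
7. **If** $f(R)\ge\alpha$ and $\hat c(R)\le\Gamma\sum_ec_ey_e$ **then return** $R$, **else fail**.

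---

A *sample* is a random set $X\subseteq E'$ that contains each $e$ independently with probability $p_e$. The *mass* of a subset of $E'$ is the sum of $p_e$ over its items. The surrogates are defined as follows.

**Linear and sum units.** For a linear unit, $\bar F(Y)=F(E_0\cup Y)$. For a sum unit, take the same combination of the surrogates of its inputs.

**Determinant units.** Starting from $M_0=I+\sum_{e\in E_0}A_e$, iterate
$$M_{i+1}=M_0+48\sum_{e\in E'}p_e\,(A_e:M_i).$$
Let $M$ be the first $M_i$ with $M_{i+1}\preceq2M_i$. Put $B_e=\frac{48}K(A_e:M)$ for $e\in Z$, and $B_e=0$ otherwise. Define
$$\bar F(Y)=\ln\det\Bigl(M_0+\sum_{e\in Y}A_e+\sum_{e\in E'\setminus Y}B_e\Bigr). \tag{3}$$

**Concave units.** Let $F=\psi\circ G$, and let $g$ be the normalization of $\bar G$. For $Y\subseteq E'$, let $\theta(Y)$ be the largest $t\ge0$ such that $\{e:g(Y+e)\ge t\}$ has mass at least $\mu$. If there is no such $t$, let $\theta(Y)=0$. In either case,
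$$\{e\in E':g(Y+e)>\theta(Y)\}\text{ has mass less than }\mu. \tag{4}$$

Evaluate $\theta$ on $\ell=\lceil8\mu^{-2}\ln(40q)\rceil$ fresh samples, which are not added to the solution. Let $b$ be the $\lceil\mu\ell/2\rceil$-th largest value. If $b=0$, put $\bar\psi=\psi$. Otherwise, take a supergradient $\pi$ of $\psi$ at $\tau=\bar G(\emptyset)+b$, and put
$$\bar\psi(t)=\begin{cases}\psi(\tau)+\pi(t-\tau)&(t\le\tau),\\ \psi(t)&(t\ge\tau).\end{cases}$$
Define $\bar F=\bar\psi\circ\bar G$.

We can now state the main results.

**Theorem 3.1.** *Let $f$ be given by a concave circuit of depth $h$ and size $q$. Algorithm 1 outputs a vector $\boldsymbol0\le\boldsymbol x\le r\boldsymbol1$ with*
$$f(\boldsymbol x)\ge\alpha\qquad\text{and}\qquad c(\boldsymbol x)\le4\Gamma\rho\,c(\boldsymbol x^*)=O(\rho h\log q)\,c(\boldsymbol x^*).$$
*Its expected running time is polynomial in $n$, $\log r$, $h$, $q$, the number of units, $\log\frac{c_{\max}}{c_{\min}}$, and the largest value of a determinant unit at $r\boldsymbol1$.*

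For rational matrices, the last quantity is polynomial in the input length.

**Theorem 3.2.** *Fix $h\ge1$ and $\epsilon>0$. It is NP-hard to approximate (1) within $(\max\{1,h-1\}-\epsilon)\ln q$ on circuits of depth $h$ and size $q$. This holds even if $r=1$, the cost is linear, there are no determinant units, and every $\psi$ is $t\mapsto\min\{t,1\}$.*

### 3.1 Discussion

**Comparison to the Greedy Algorithm.** Take $q$ elements of weights $4^{-1},\dots,4^{-q}$, all of which must be covered. Each singleton costs $1$, and the whole set costs $3$. The heaviest uncovered singleton always has more than twice the gain per cost of the whole set. Thus greedy pays $q$ on a circuit of depth one whose optimum is at most $3$.

**Value Oracles.** Some description of $f$ is necessary, by a standard hidden-set argument. Let $T\subseteq S$ be a random set of size $\lceil\log_2^2n\rceil$. Put $f(Y)=1$ if $|Y|\ge n/2$ or $Y\supseteq T$, and $f(Y)=1-2^{-|Y|}$ otherwise. When $f(Y)<1$, the gain of any new element lies in $[2^{-|Y|-1},2^{-|Y|}]$, so $f$ is monotone submodular. A fixed set of size less than $n/2$ contains $T$ with probability at most $2^{-|T|}$. Hence polynomially many queries almost never find a feasible set of size less than $n/2$ for $\alpha=1$, and the ratio is $\Omega(n/\log^2n)$.

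**Several Constraints.** The constraints $f_i(\boldsymbol x)\ge\alpha_i$ hold simultaneously if and only if $\sum_i\min\{f_i(\boldsymbol x),\alpha_i\}\ge\sum_i\alpha_i$. This adds one to the depth and one concave unit per constraint. Theorem 3.1 therefore meets any number of constraints exactly.

## 4 Applications

In this section the cost is linear, and all guarantees are for exactly feasible solutions. The first two functions are those in the experiments of [18].

**Budget allocation.** The expected number of influenced customers is $\sum_{t\in T}\bigl(1-\prod_s(1-p_{st})^{\boldsymbol x(s)}\bigr)$ with $0\le p_{st}<1$; compare [1]. Each term is $\psi(z)=1-e^{-z}$ applied to a linear form with coefficients $-\ln(1-p_{st})$. The ratio is $O(\log|T|)$.

**Sensor placement in water networks.** For one contamination event, order the sensors $s_1,\dots,s_n$ by the times $z_1\le\dots\le z_n$ at which the pollution reaches them. Let $z_{n+1}$ be the time horizon. If each unit of energy detects the pollution with probability $p$, the expected time saved is
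$$\sum_{j=1}^n(z_{j+1}-z_j)\bigl(1-(1-p)^{\boldsymbol x(s_1)+\dots+\boldsymbol x(s_j)}\bigr).$$
For the average over $m$ events, the ratio is $O(\log mn)$.

**Gaussian sensor placement.** Suppose that a prescribed information gain must be reached in each of $m$ Gaussian models of dimension $\nu$. The ratio is $O(\log m\nu)$, regardless of the condition numbers.

**Deep submodular functions.** For a network with $h$ layers, $q$ concave units, and arbitrary nonnegative real weights, the ratio is $O(h\log q)$.

## 5 Proof of Theorem 3.1

We first analyze one call of Round. Throughout, $X$ denotes a fresh sample.

**Claim 5.1.** *For all random choices, each $\bar F$ is monotone submodular and satisfies $\bar F(Y)\ge F(E_0\cup Y)$. Any vector returned in line 5 is a cut for $y$.*

*Proof.* Linear and sum units are immediate. For a determinant unit, $0\preceq B_e\preceq A_e$. The matrix in (3) equals $M_0+\sum_{e\in E'}B_e+\sum_{e\in Y}(A_e-B_e)$ and dominates $M_0+\sum_{e\in Y}A_e$, which gives both properties. For a concave unit, $\bar\psi$ is concave, nondecreasing, and at least $\psi$. The first statement follows by induction.

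If $Y\subseteq E$ is feasible, then
$$\alpha\le\bar f(Y\cap E')\le\bar f(\emptyset)+\sum_{e\in Y\cap E'}\bar f(e\mid\emptyset).$$
The last sum is thus at least $D$. When $D>0$, this remains true after each term is truncated at $D$. Hence $\sum_{e\in Y}\gamma_e\ge1$. $\square$

The next definition limits how much an item loses when it is added to a set. One part of the loss is charged to the item and is small on average over samples. The other is charged to the set and is small when summed over items.

**Definition 5.2.** A monotone submodular function on $2^{E'}$ with normalization $g$ is *$\kappa$-flat* if there are $\sigma,\omega:E'\times2^{E'}\to\mathbb R_+$ such that, for all $e$ and $Y$,
$$g(e\mid Y)\ge(1-\sigma(e,Y))\,g(e)-\omega(e,Y)\,g(Y), \tag{5}$$
$$\mathbf E\,\sigma(e,X)\le\kappa,\qquad\sum_{e'\in E'}p_{e'}\,\omega(e',Y)\le\kappa. \tag{6}$$

A flat function reaches its target exactly, with no error term.

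**Claim 5.3.** *Let $g$ be normalized and $\frac14$-flat, and let $D>0$. If $J:=\sum_ep_e\min\{g(e),D\}\ge16D$, then $\Pr[g(X)<D]\le\frac12$.*

*Proof.* The function $H=\min\{g,2D\}$ is normalized and monotone submodular, so $H(X)\ge\sum_{e\in X}H(e\mid X-e)$. The event $e\in X$ is independent of $X-e$. Therefore
$$2D\ge\mathbf EH(X)\ge\sum_ep_e\,\mathbf EH(e\mid X-e)\ge\sum_ep_e\,\mathbf EH(e\mid X).$$
Whenever $g(X)<D$, we have
$$H(e\mid X)\ge\min\{g(e\mid X),D\}\ge(1-\sigma(e,X))\min\{g(e),D\}-\omega(e,X)D.$$
The second inequality follows from (5) if $\sigma(e,X)\le1$, and its right side is nonpositive otherwise. When $g(X)\ge D$, we use $H(e\mid X)\ge0$. With (6), we obtain
$$2D\ge J\Pr[g(X)<D]-\frac J4-\frac D4.$$
Hence $\Pr[g(X)<D]\le\frac14+\frac9{64}<\frac12$. $\square$

We now follow flatness through the circuit.

**Claim 5.4.** *The surrogate of a linear unit is $\frac18$-flat. A nonnegative combination of $\kappa$-flat functions is $\kappa$-flat.*

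*Proof.* For a linear unit, take $\sigma(e,Y)=\mathbf 1[e\in Y]$ and $\omega=0$, and note that $p_e\le1/K\le\frac18$. For $g=\sum_i\lambda_ig_i$, take
$$\sigma(e,Y)=\sum_i\frac{\lambda_ig_i(e)}{g(e)}\,\sigma_i(e,Y),\qquad\omega(e,Y)=\sum_i\frac{\lambda_ig_i(Y)}{g(Y)}\,\omega_i(e,Y),$$
with $0/0=0$. Then (5) follows by summation. The averaging weights in $\sigma$ do not depend on $Y$, and those in $\omega$ do not depend on $e$. This gives (6). $\square$

Call a determinant unit *good* if its surrogate is $\frac18$-flat. The following claim is proved in Appendix A.

**Claim 5.5.** *A determinant unit $F$ of order $\nu$ is good with probability at least $1-\frac\nu{20q}$. Its iteration stops within $1+F(r\boldsymbol1)/\ln2$ steps.*

Call a concave unit *good* if its threshold $b$ satisfies
$$\Pr[\theta(X)>b]\le\mu\qquad\text{and}\qquad\Pr[\theta(X)\ge b]\ge\mu/4. \tag{7}$$
Among the $\ell$ samples that define $b$, the first event has frequency less than $\mu/2$ and the second has frequency at least $\mu/2$. Apply Lemma 2.2 with $\eta=\mu/4$, conditionally on all earlier choices. It shows that the unit is good with probability at least $1-\frac1{20q}$. By Claim 5.5 and the definition of $q$, all determinant and concave units are good with probability at least $\frac{19}{20}$.

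**Claim 5.6.** *If the unit $F=\psi\circ G$ is good and $\bar G$ is $\kappa$-flat, then $\bar F$ is $(\kappa+\mu)$-flat.*

*Proof.* Let $g,\sigma,\omega$ belong to $\bar G$. The normalization of $\bar F$ is $g'=\varphi\circ g$, where $\varphi(t)=\bar\psi(\bar G(\emptyset)+t)-\bar\psi(\bar G(\emptyset))$ is linear on $[0,b]$. Define
$$\sigma'(e,Y)=\sigma(e,Y)+\mathbf 1[\theta(Y)>b],\qquad\omega'(e,Y)=\omega(e,Y)+\mathbf 1[\theta(Y)\le b<g(Y+e)].$$
By (7) and (4), these satisfy (6) with $\kappa+\mu$. We check (5) for $g',\sigma',\omega'$ in three cases.

- If $g(Y+e)\le b$, then $g(e)$, $g(Y)$, and $g(Y+e)$ all lie in $[0,b]$. Thus $\varphi$ multiplies them by the same nonnegative constant, and (5) is inherited from $g$.
- If $\theta(Y)>b$, then $\sigma'(e,Y)\ge1$, so the right side of (5) is nonpositive.
- Otherwise $\omega'(e,Y)\ge1$, so the right side is at most $g'(e)-g'(Y)$. By monotonicity, this is at most $g'(e\mid Y)$. $\square$

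Next we show that the surrogates are exact on the set that the algorithm buys.

**Claim 5.7.** *Fix the choices in lines 2 and 3, and suppose that all concave units are good. With probability at least $\frac{19}{20}$, the set $R$ of line 6 satisfies $\bar f(R\setminus E_0)=f(R)$.*

*Proof.* Let $Y=R\setminus E_0$, and consider a concave unit $\psi\circ G$ with $b>0$. By (7), some $i\in\{1,\dots,k\}$ has $\theta(X_i)\ge b$, except with probability $e^{-k\mu/4}$. For the first such $i$, the set $\{e:g(X_i+e)\ge b\}$ has mass at least $\mu$. It meets $X_{k+1}\cup\dots\cup X_{2k}$, except with probability $e^{-k\mu}$. When both events occur, $\bar G(Y)\ge\tau$.

By a union bound, $\bar G(Y)\ge\tau$ holds for all these units, except with probability $2qe^{-k\mu/4}\le\frac1{20}$. In that case, induction gives $\bar F(Y)=F(R)$ for every unit. For a determinant unit this follows from (3), because $Y\supseteq Z$. For a concave unit, $\bar\psi$ and $\psi$ agree at $\bar G(Y)=G(R)$. Linear and sum units are immediate. $\square$

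**Claim 5.8.** *A call of Round fails with probability at most $\frac34$.*

*Proof.* For the analysis, draw $R$ even when line 5 returns a cut. Suppose that all determinant and concave units are good and that no cut is returned. By Claims 5.4 and 5.6, $\bar f$ is flat with parameter $\frac18+h\mu=\frac14$.

If $D\le0$, then $\bar f(X_0)\ge\alpha$. If $D>0$, then $\gamma\cdot y>\frac12$, which means
$$\sum_{e\in E'}p_e\min\{\bar f(e\mid\emptyset),D\}>16D.$$
Claim 5.3 then gives $\bar f(X_0)\ge\alpha$ with probability at least $\frac12$. If the event of Claim 5.7 also occurs, then $f(R)=\bar f(R\setminus E_0)\ge\bar f(X_0)\ge\alpha$.

For the cost, every item belongs to $R$ with probability at most $(2K+2k+1)p_e$. This includes the items of $E_0$, for which $Kp_e>1$. Thus $\mathbf E\,\hat c(R)\le\frac\Gamma{20}\sum_ec_ey_e$, and the cost test fails with probability at most $\frac1{20}$ by Markov's inequality. The total failure probability is at most $\frac1{20}+\frac12+\frac1{20}+\frac1{20}<\frac34$. $\square$

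*Proof of Theorem 3.1.* Consider a guess $L\ge2\,\mathrm{OPT}$, and let $Y^*$ be a feasible set with $\hat c(Y^*)=\mathrm{OPT}$. Then $\sum_{e\in Y^*}c'_e\le\mathrm{OPT}+L/2\le L$. Put
$$W=\sum_{e\in E}w_e,\qquad\Psi=\sum_{e\in Y^*}\frac{c'_e}L\ln w_e.$$
Since $1\le w_e\le W$, we always have $\Psi\le\ln W$.

Each cut multiplies $W$ by $1+\frac{\gamma\cdot y}{2N}\le1+\frac1{4N}$. Moreover, $\frac{\gamma_eL}{2Nc'_e}\in[0,1]$, and $\ln(1+z)\ge z\ln2$ on $[0,1]$. So each cut increases $\Psi$ by at least $\frac{\ln2}{2N}\sum_{e\in Y^*}\gamma_e\ge\frac{\ln2}{2N}$. After $t$ cuts,
$$\frac{t\ln2}{2N}\le\ln N+\frac t{4N},$$
which implies $t\le11N\ln N$. Hence the algorithm returns a set for this guess.

The algorithm therefore stops at some $L\le4\,\mathrm{OPT}$. The set $R$ that it finds is feasible, and
$$\hat c(R)\le\Gamma\sum_ec'_ey_e=\Gamma L\le4\Gamma\,\mathrm{OPT}.$$
The ratio follows from (2).

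There are $O(\log\frac{2nrc_{\max}}{c_{\min}})$ guesses, each with $O(N\log 2N)$ iterations. By Claim 5.8, an iteration makes at most four calls of Round in expectation. Each call performs the matrix iterations bounded in Claim 5.5 and polynomially many circuit evaluations. $\square$

## 6 Conclusions

For concave circuits, DR-submodular cover requires neither a relaxed constraint nor a ratio that depends on the smallest marginal gain. With linear costs, its approximability at every fixed depth is $\Theta(h\log q)$, with absolute constants. Our results are theoretical, and the algorithm is slower than the nearly linear-time method of [18]. It remains open whether the same guarantee can be achieved deterministically or in nearly linear time.

## References

[1] N. Alon, I. Gamzu, and M. Tennenholtz. Optimizing budget allocation among channels and influencers. *WWW*, 2012.

[2] W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 26, 1969.

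[3] W. Bai, W. S. Noble, and J. Bilmes. Submodular maximization via gradient ascent: The case of deep submodular functions. *NeurIPS*, 2018.

[4] T. Bajpai, C. Chekuri, and P. Kulkarni. Covering a few submodular constraints and applications. arXiv:2507.09879, 2025.

[5] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.

[6] C. Chekuri, T. Inamdar, K. Quanrud, K. Varadarajan, and Z. Zhang. Algorithms for covering multiple submodular constraints and applications. *J. Comb. Optim.*, 44, 2022.

[7] W. Chen and V. G. Crawford. Bicriteria approximation algorithms for the submodular cover problem. *NeurIPS*, 2023.

[8] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[9] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 34, 2005.

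[10] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

[11] G. Dobson. Worst-case analysis of greedy heuristics for integer programming with nonnegative data. *Math. Oper. Res.*, 7, 1982.

[12] B. Dolhansky and J. Bilmes. Deep submodular functions: Definitions and learning. *NIPS*, 2016.

[13] A. Ene and H. L. Nguyen. A reduction for optimizing lattice submodular functions with diminishing returns. arXiv:1606.08362, 2016.

[14] S. G. Kolliopoulos and N. E. Young. Approximation algorithms for covering/packing integer programs. *J. Comput. Syst. Sci.*, 71, 2005.

[15] J. Könemann, O. Parekh, and D. Segev. A unified approach to approximating partial covering problems. *Algorithmica*, 59, 2011.

[16] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18, 1990.

[17] S. Plotkin, D. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.*, 20, 1995.

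[18] T. Soma and Y. Yoshida. A generalization of submodular cover via the diminishing return property on the integer lattice. *NIPS*, 2015.

[19] P. Stobbe and A. Krause. Efficient minimization of decomposable submodular functions. *NIPS*, 2010.

[20] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

[21] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2, 1982.

## A Proof of Claim 5.5

We first bound the failure of additivity of the log-determinant.

**Lemma A.1.** *For $C,P\succeq0$,*
$$\ln\det(I+C)+\ln\det(I+P)-\ln\det(I+C+P)\le\operatorname{tr}\bigl[(C:I)\ln(I+P)\bigr].$$

*Proof.* Let $U=C:I=I-(I+C)^{-1}$ and $V=I-(I+P)^{-1}$. Then
$$I+C+P=(I+C)(I-UV)(I+P).$$
So the left side of the lemma equals $\operatorname{tr}\phi(U^{1/2}VU^{1/2})$, where $\phi(t)=-\ln(1-t)$.

Let $z_i$ be an orthonormal eigenbasis of $U^{1/2}VU^{1/2}$, and put $u_i=U^{1/2}z_i$. The function $\phi$ is convex, $\phi(0)=0$, and $\|u_i\|\le1$. Jensen's inequality in an eigenbasis of $V$ therefore gives $\phi(u_i^\top Vu_i)\le u_i^\top\phi(V)u_i$. Summing over $i$ yields the bound $\operatorname{tr}[U\phi(V)]$, and $\phi(V)=\ln(I+P)$. $\square$

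*Proof of Claim 5.5.* We have $M_1\succeq M_0$, so the sequence $M_i$ is nondecreasing by monotonicity of the parallel sum. If $M_{i+1}\not\preceq2M_i$, then $\det M_{i+1}>2\det M_i$. Since $48p_e\le1$ on $E'$, we have $I\preceq M_i\preceq I+\sum_{e\in E}A_e$ for all $i$. This bounds the number of steps.

Let
$$Q=M_0+48\sum_{e\in E'}p_e(A_e:M),\qquad M'=M_0+\sum_{e\in E'}B_e.$$
Then $M\preceq Q\preceq2M$ and $\mathbf EM'=Q$. Note that $M$ and $Q$ do not depend on $Z$.

The matrices $\tilde B_e=Q^{-1/2}B_eQ^{-1/2}$ are independent. With $\xi=48/K$, they satisfy $0\preceq\tilde B_e\preceq\xi I$ and $\sum_e\mathbf E\tilde B_e^2\preceq\xi\sum_e\mathbf E\tilde B_e\preceq\xi I$. Apply Lemma 2.3 to $W_e=\tilde B_e-\mathbf E\tilde B_e$ with $v=\xi$ and $t=\frac12$. Except with probability $2\nu e^{-1/(10\xi)}=\frac\nu{20q}$, we get
$$\tfrac12Q\preceq M'\preceq\tfrac32Q\preceq3M.$$
Assume that this holds. The properties of the parallel sum give
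$$\sum_ep_e\bigl((A_e-B_e):M'\bigr)\preceq3\sum_ep_e(A_e:M)\preceq\tfrac1{16}Q\preceq\tfrac18M'.$$
Hence the matrices $C_e=M'^{-1/2}(A_e-B_e)M'^{-1/2}$ satisfy $\sum_ep_e(C_e:I)\preceq\frac18I$.

The normalization of $\bar F$ is $g(Y)=\operatorname{tr}\ln(I+P_Y)$, where $P_Y=\sum_{e\in Y}C_e$. Take
$$\sigma(e,Y)=\mathbf 1[e\in Y],\qquad\omega(e,Y)=\frac{\operatorname{tr}[(C_e:I)\ln(I+P_Y)]}{g(Y)}.$$
If $g(Y)=0$, then $P_Y=0$ and we set $\omega(e,Y)=0$. Inequality (5) is trivial for $e\in Y$ and is Lemma A.1 for $e\notin Y$. Finally, $\mathbf E\sigma(e,X)=p_e\le\frac18$, and $\sum_ep_e\omega(e,Y)\le\frac18$ because $\ln(I+P_Y)\succeq0$. $\square$

## B Proof of Theorem 3.2

We use two polynomial-time reductions from SAT, available for every fixed $\eta>0$.

- For fixed $h\ge3$, the reduction of [9] produces an $h$-uniform hypergraph and a number $t_1$. Its minimum vertex cover has size at most $t_1$ if the formula is satisfiable, and at least $(h-1-\eta)t_1$ otherwise.
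- The reduction of [10] produces a set cover instance $(U,\mathcal C)$ and a number $t_2$. Its minimum cover has size at most $t_2$ if the formula is satisfiable, and at least $(1-\eta)t_2\ln|U|$ otherwise. By padding the formula, we can make $|U|$ exceed any prescribed polynomial in its original length.

*Proof.* Set cover is a circuit of depth one and size $|U|$, which settles $h\le2$.

For $h\ge3$, apply both reductions to the same formula. Let the hypergraph have vertex set $V$ and $m$ edges, and arrange that $|U|\ge(mh)^{1/\eta}$. Put $S=V\times\mathcal C$, $r=1$, and $c(\boldsymbol x)=\|\boldsymbol x\|_1$. Thus each vertex has its own copy of the set cover instance.

For each edge $a=\{v_1,\dots,v_h\}$, define $z_{a,0}=0$ and
$$z_{a,j}(\boldsymbol x)=\frac1{|U|}\sum_{u\in U}\min\Bigl\{1,\ z_{a,j-1}(\boldsymbol x)+\sum_{C\in\mathcal C:\,u\in C}\boldsymbol x(v_j,C)\Bigr\}\qquad(j=1,\dots,h).$$
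Let $f=\sum_az_{a,h}$ and $\alpha=m$. This circuit has depth $h$ and size $q=mh|U|\le|U|^{1+\eta}$.

For $\boldsymbol x\in\{0,1\}^S$, let $\lambda_v$ be the fraction of $U$ left uncovered in the copy of $v$. The term for $u$ in $z_{a,j}$ equals $1$ if $u$ is covered in the copy of $v_j$, and equals $z_{a,j-1}$ otherwise. Hence $1-z_{a,j}=\lambda_{v_j}(1-z_{a,j-1})$, and
$$\alpha-f(\boldsymbol x)=\sum_a\prod_{v\in a}\lambda_v.$$
So $\boldsymbol x$ is feasible exactly when $\{v:\lambda_v=0\}$ is a vertex cover. The optimum is therefore the product of the two optima.

This product is at most $t_1t_2$ if the formula is satisfiable. Otherwise it is at least
$$(h-1-\eta)\,\frac{1-\eta}{1+\eta}\,t_1t_2\ln q.$$
Choosing $\eta$ sufficiently small in terms of $h$ and $\epsilon$ completes the proof. $\square$
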